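\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\fix}{\mathrm{fix}}

\begin{document}

\title{Convergence of Peer-to-Peer Payoff Negotiation\\ via a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Raja and Grammatico that distributed
negotiation in a bilateral energy market converges to a consensus in the core
of an assignment game. Each agent averages the proposals of its neighbours and
then applies a paracontraction, drawn from a finite family with a common norm.
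Self-weights are positive and nonzero weights are bounded away from zero. Over
every window of a fixed length, the network is strongly connected and every
constraint of the core, efficiency included, is used. The proof follows one
extremal cluster point of the proposals backward in time. An agent can produce
this point only if its operator fixes the point and all its neighbours already
propose it. This single observation yields both agreement and membership in
the core. No convergence theorem for paracontractions or for consensus is
invoked, and no matrix theory is needed. The weight matrices need only be row
stochastic, and there may be infinitely many of them.
\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ouseholds} that trade electricity directly with one another
must settle on prices from which no buyer and seller would jointly walk away.
In \cite{RG}, Raja and Grammatico model such a peer-to-peer (P2P) market as an
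assignment game \cite{SS}, so that acceptable prices correspond to points of
the core. They let the participants find such a point by negotiation. At each
step, an agent averages the payoff vectors proposed by its neighbours and
corrects the result towards one constraint of the core. Their main result
\cite[Thm.~1]{RG} is that all proposals converge to the same point of the core.
The subject of this paper is a simpler proof of that result.

Iterations of this type have been analysed in several ways. In \cite{NOP},
Nedi\'c, Ozdaglar and Parrilo treat Euclidean projections, by showing that the
projection errors vanish and estimating products of the weight matrices. In
\cite{EKN}, Elsner, Koltracht and Neumann prove convergence for a single
sequence driven by finitely many paracontractions with a common fixed point. In
\cite{FM}, Fullmer and Morse reduce the networked iteration to that theorem.
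Their reduction is brief for doubly stochastic weights and the Euclidean norm
\cite[Sec.~IV-B]{FM}, and considerably longer for row-stochastic weights and
$\ell_q$ norms, $1<q<\infty$ \cite[Sec.~IV-C]{FM}. In \cite{PCC},
Proskurnikov, Calafiore and Cao generalize the result of \cite{FM}, after
developing a convergence theory for recurrent averaging inequalities.

The shortest earlier route that we know is the one in \cite[Sec.~IV-B]{FM},
which \cite{RG} follows. It needs five ingredients. Stacked paracontractions,
doubly stochastic averaging maps, and compositions of these must each be shown
to be paracontractions of the product space. The Perron--Frobenius theorem then
identifies the fixed points, and the theorem of \cite{EKN} supplies
convergence. The proof below uses none of the five, as Table~\ref{tab:compare}
records. Its only analytic tool is compactness in finite dimension.

\begin{table}[t]
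\centering
\caption{What the convergence proofs rely on}
\label{tab:compare}
\begin{tabular}{lccc}\toprule
\textbf{Ingredient} & \cite{RG} & \cite{FM} & Here\\ \midrule
Convergence theorem of \cite{EKN} & yes & yes & no\\
Paracontractions of the product space & yes & yes & no\\
Perron--Frobenius theorem & yes & yes & no\\
Unit column sums & yes & Sec.~IV-B & no\\
Finitely many weight matrices & yes & yes & no\\
Common norm of the operators & $\ell_2$ & $\ell_q$ & any\\ \bottomrule
\end{tabular}
\end{table}

The argument adapts the classical proof of the discrete strong maximum
principle, and it has several other precedents. Tseng, Bertsekas and Tsitsiklis
\cite{TBT} track the coordinates at maximal distance from a fixed point, and
the largest distance of an agent from a common fixed point is also central to
\cite[Sec.~IV-C]{FM}. Moreau \cite{Mor} and Lorenz and Lorenz \cite{LL} prove
consensus by compactness and convexity, for updates that stay within a hull of
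the current states. The passage from a convergent subsequence to the whole
sequence is the standard Fej\'er argument \cite[Ch.~5]{BC}, which appears as
Lemma~3 in \cite{FM}.

\textit{Contribution}:
\begin{itemize}
\item We single out one cluster point of the individual proposals, and show
that a negotiation step applied to cluster points can produce it only from
copies of itself (Lemma~\ref{lem:max}).
\item We deduce the convergence theorem of \cite{RG} by applying this lemma
backward in time (Theorem~\ref{thm:main}). The efficiency constraint must be
counted among the bounding half-spaces. This is the reading given in words in
\cite{RG}, and the statement fails without it (Remark~\ref{rem:eff}).
\item The same proof covers any common norm and infinitely many row-stochastic
matrices (Assumptions~\ref{as:graph}--\ref{as:cover}). In view of
\cite{FM,PCC}, we claim the simplicity of the proof as new, rather than this
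added generality.
\end{itemize}

\textit{Notation and definitions}: Throughout, $\|\cdot\|$ is an arbitrary
fixed norm on $\R^N$, and balls and distances refer to it. The Euclidean norm
is $\|\cdot\|_2$, and $\mathrm{col}(\cdot)$ stacks vectors. A cluster point of
a sequence is the limit of a subsequence. We write $\fix(T)$ for the set of
fixed points of $T$. A continuous map $T:\R^N\to\R^N$ is a
\emph{paracontraction} if, for all $y\in\fix(T)$ and $u\in\R^N$,
\begin{equation}\label{eq:para}
\|T(u)-y\|\le\|u-y\|,
\end{equation}
with equality only if $T(u)=u$.

\section{Background on Assignment Games}

\subsection{The market game}
The agents $\I=\{1,\dots,N\}$ are split into buyers $\I_{\mathcal B}$ and
sellers $\I_{\mathcal S}$. A contract between buyer $i$ and seller $j$ creates
a value $v(i,j)\ge0$. The single-contract and multi-contract markets of
\cite{RG} are both of this form.

\begin{definition}[Assignment game and core]
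For $S\subseteq\I$, let $v(S)$ be the largest total value of a matching between
the buyers and the sellers in $S$, and write $x(S):=\sum_{i\in S}x_i$ for
$x\in\R^N$. The core of the assignment game $(\I,v)$ is
\begin{multline*}
\mathcal C:=\{x\in\R^N\mid x(\I)=v(\I),\\
x(S)\ge v(S)\ \text{for all } S\subseteq\I\}.
\end{multline*}
As in \cite{RG}, $\mathcal C_M\supseteq\mathcal C$ denotes the set defined by
the equality and by the inequalities for buyer--seller pairs only.
\hfill$\square$
\end{definition}

Like \cite{RG}, we take one fact from game theory.

\begin{remark}[Shapley and Shubik \cite{SS}]\label{rem:core}
The core $\mathcal C$ of every assignment game is non-empty. \hfill$\square$
\end{remark}

\subsection{Bounding half-spaces}
Agent $i$ knows the constraints of the coalitions to which it belongs. These
define its bounding set $\mathcal X_i$, which consists of all $x$ with
$x(\I)=v(\I)$ and $x(S)\ge v(S)$ whenever $i\in S$.

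\begin{definition}[Bounding half-spaces]\label{def:half}
Let
\begin{align*}
H(S)&:=\{x\in\R^N\mid x(S)\ge v(S)\},\\
H_0&:=\{x\in\R^N\mid x(\I)\le v(\I)\}.
\end{align*}
The half-spaces that define $\mathcal X_i$ form the family
$\mathcal H_i:=\{H(S)\mid i\in S\subseteq\I\}\cup\{H_0\}$. We set
$\mathcal H:=\bigcup_{i\in\I}\mathcal H_i$. \hfill$\square$
\end{definition}

Directly from the definitions,
\begin{equation}\label{eq:core}
\mathcal C=\bigcap_{H\in\mathcal H}H .
\end{equation}

\begin{remark}[Efficiency]\label{rem:eff}
In \cite[Def.~3]{RG}, $\mathcal H_i$ is described as the family of half-spaces
of the bounding set $\mathcal X_i$, but the displayed formula omits $H_0$. We
follow the description, since convergence to the core is false without $H_0$.
Indeed, take one buyer and one seller with $v(1,2)=1$, and let both propose
$(1,1)$. This vector lies in every $H(S)$, so the negotiation below would never
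change it. Yet it pays out $2$, and so lies outside $\mathcal C_M$.
\hfill$\square$
\end{remark}

\section{Distributed Negotiation}

\subsection{Protocol and convergence}
At step $k\ge0$, agent $i$ holds a proposal $\bx_i^k\in\R^N$ for the payoffs of
all agents. It updates this proposal by
\begin{equation}\label{eq:it}
\bx_i^{k+1}=T_i^k\Big(\sum_{j\in\I}w_{i,j}^k\,\bx_j^k\Big).
\end{equation}
We write $\bx^k:=\mathrm{col}(\bx_1^k,\dots,\bx_N^k)$, and
$\mathcal A:=\{\mathrm{col}(p,\dots,p)\mid p\in\R^N\}$ for the consensus set.
The links in use at step $k$ are
$\mathcal E^k:=\{(i,j)\mid w_{i,j}^k>0\}$.

Fix an integer $Q\ge1$. The first two assumptions concern the network.

\begin{assum}[Connectivity]\label{as:graph}
The union of the graphs $(\I,\mathcal E^k)$ over any $Q$ consecutive steps is
strongly connected. \hfill$\square$
\end{assum}

\begin{assum}[Weights]\label{as:weights}
There is $\gamma>0$ such that, for all $i,j,k$, we have
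$w_{i,j}^k\in\{0\}\cup[\gamma,1]$, $w_{i,i}^k>0$ and
$\sum_{l\in\I}w_{i,l}^k=1$. \hfill$\square$
\end{assum}

The other two say that each correction is directed at one constraint, and that
no constraint is neglected.

\begin{assum}[Operators]\label{as:ops}
The maps $T_i^k$ belong to a finite family of paracontractions with respect to
$\|\cdot\|$, and $\fix(T_i^k)\in\mathcal H$ for all $i,k$. \hfill$\square$
\end{assum}

\begin{assum}[Use of all constraints]\label{as:cover}
For each $H\in\mathcal H$, in any $Q$ consecutive steps some agent applies an
operator whose fixed-point set is $H$. \hfill$\square$
\end{assum}

\begin{theorem}[Convergence to the core]\label{thm:main}
Under Assumptions~\ref{as:graph}--\ref{as:cover}, for every
$\bx^0\in\R^{N^2}$ there is $p\in\mathcal C$ such that the iterates
(\ref{eq:it}) satisfy $\bx_i^k\to p$ for all $i\in\I$. In particular, $\bx^k$
converges to a point of $\mathcal X^*:=\mathcal A\cap\mathcal C_M^N$.
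\hfill$\square$
\end{theorem}

The complete proof is in the Appendix.

\subsection{Technical discussion}
Theorem~\ref{thm:main} contains \cite[Thm.~1]{RG}, read as in
Remark~\ref{rem:eff}. To see this, take our $Q$ to be one more than the $Q$ of
that paper. Our Assumptions~\ref{as:graph}, \ref{as:weights} and \ref{as:ops}
follow from its Assumptions~1, 2 and 4, respectively. Our
Assumption~\ref{as:cover} follows from its rule that each agent visits all its
half-spaces in every window, which its Assumption~5 expresses in terms of
operators. We do not use its remaining hypotheses, namely unit column sums, a
bipartite network, and a finite set of weight matrices (its Assumption~3).

The game enters the proof only through (\ref{eq:core}) and
$\mathcal C\neq\varnothing$. The proof therefore applies word for word to any
finite family $\mathcal H$ of sets with non-empty intersection, and gives a
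limit $p$ in that intersection. For instance, if the agents use only $H_0$,
$H(\I)$ and the half-spaces of buyer--seller pairs, the intersection is
$\mathcal C_M$, and $\bx^k$ again converges to a point of $\mathcal X^*$.

The direction of time is what keeps the argument short. Going forward, an
agent's next proposal depends on the weights and on the operator, and one has
to control their combined effect over many steps. Going backward from an
extremal cluster point, there is only one possible history, whatever the
weights and operators are. It then remains to count how fast this history
spreads through the network.

\section{Conclusion}
Under Assumptions~\ref{as:graph}--\ref{as:cover}, the convergence of the
negotiation mechanism of \cite{RG} follows from the equality case of one chain
of inequalities, applied to one cluster point. Agreement among the agents and
stability of the agreed payoff come from the same step. Like the original
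proof, the argument is qualitative and gives no rate of convergence.

\appendix[Proof of Theorem~\ref{thm:main}]
We begin with a single update of a single agent.

\begin{lem}[Maximum principle]\label{lem:max}
Let $\Omega\subset\R^N$ be non-empty and compact, and let $y\in\R^N$. Among the
points of $\Omega$ farthest from $y$, let $p$ be one of largest Euclidean norm.
Suppose that $p=T(u)$, where $T$ is a paracontraction fixing $y$, and
$u=\sum_j w_ju_j$ is a convex combination of points $u_j\in\Omega$ with all
$w_j>0$. Then $T(p)=p$, and $u_j=p$ for every $j$. \hfill$\square$
\end{lem}

\begin{IEEEproof}
By (\ref{eq:para}), the triangle inequality and the choice of $p$,
\[
\|p-y\|\le\|u-y\|\le\sum_j w_j\|u_j-y\|\le\|p-y\| ,
\]
so equality holds throughout. The first equality gives $T(u)=u$, hence $u=p$
and $T(p)=p$. The last one shows that each $u_j$ is farthest from $y$, hence
$\|u_j\|_2\le\|p\|_2$. Since $p=\sum_jw_ju_j$, expanding the squares gives
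\[
\sum_j w_j\|u_j-p\|_2^2=\sum_j w_j\|u_j\|_2^2-\|p\|_2^2\le0 .
\]
Thus $u_j=p$ for every $j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: choice of $p$.} A closed ball centred in $\mathcal C$ is convex,
and every $T_i^k$ maps it into itself by (\ref{eq:para}) and (\ref{eq:core}).
Therefore:
\begin{itemize}
\item[$(*)$] once a closed ball centred in $\mathcal C$ contains all $N$
proposals, it contains all later proposals.
\end{itemize}
Fix $y\in\mathcal C$ (Remark~\ref{rem:core}). By $(*)$, the $N$ sequences
$(\bx_i^k)_{k\ge0}$ are bounded, so the set $\Omega\subset\R^N$ of all their
cluster points is non-empty and compact. Choose $p\in\Omega$ as in
Lemma~\ref{lem:max}, and choose times $k_n\to\infty$ along which the proposal
of some fixed agent tends to $p$.

\emph{Step 2: the preceding $NQ$ steps.} Proposals and weights are bounded, and
there are finitely many graphs and operators. After passing to a subsequence,
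we may therefore assume that, for $s=0,\dots,NQ$ and all $i,j$,
\[
\bx_i^{k_n-s}\to\bz_i^s\in\Omega,\qquad w_{i,j}^{k_n-s}\to\bar w_{i,j}^s,
\]
and that $\bar{\mathcal E}^s:=\mathcal E^{k_n-s}$ and
$\bar T_i^s:=T_i^{k_n-s}$ do not depend on $n$. Letting $n\to\infty$ in
(\ref{eq:it}) gives, for $1\le s\le NQ$,
\begin{equation}\label{eq:limit}
\bz_i^{s-1}=\bar T_i^s\Big(\sum_{j:\,(i,j)\in\bar{\mathcal E}^s}
\bar w_{i,j}^s\,\bz_j^s\Big),
\end{equation}
where the weights shown are at least $\gamma$ and sum to one.

\emph{Step 3: $p$ spreads backward.} Let $P_s:=\{i\in\I\mid\bz_i^s=p\}$, so
that $P_0\ne\varnothing$. Lemma~\ref{lem:max}, applied to (\ref{eq:limit}),
shows:
\begin{itemize}
\item[$(**)$] if $i\in P_{s-1}$, then $\bar T_i^s(p)=p$, and $j\in P_s$
whenever $(i,j)\in\bar{\mathcal E}^s$.
\end{itemize}
Taking $j=i$ gives $P_{s-1}\subseteq P_s$. Suppose that $s\le(N-1)Q$ and
$P_s\ne\I$. By Assumption~\ref{as:graph}, one of
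$\bar{\mathcal E}^{s+1},\dots,\bar{\mathcal E}^{s+Q}$ contains a link $(i,j)$
with $i\in P_s$ and $j\notin P_s$, and then $j\in P_{s+Q}$ by $(**)$. So the
sets gain an agent every $Q$ steps until they are full, and $P_s=\I$ for
$(N-1)Q\le s\le NQ$.

By $(**)$ again, $p$ is fixed by every operator used in the $Q$ steps
$(N-1)Q<s\le NQ$. Assumption~\ref{as:cover} and (\ref{eq:core}) then give
$p\in\mathcal C$. Finally, $P_{NQ}=\I$ means that $\bx_i^{k_n-NQ}\to p$ for all
$i$. Hence every closed ball of positive radius centred at $p$ contains all $N$
proposals at some step, and by $(*)$ at all later steps. Thus $\bx_i^k\to p$
for every $i\in\I$.
\end{IEEEproof}

\end{document}
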